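# One Code for Every Threshold in Integrated Communication and Binary State Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrated sensing and communication (ISAC) with a fixed binary state, the known tradeoff between rate, false alarm exponent and missed detection exponent lets the code depend on the targeted pair of exponents. This paper asks what a single code can deliver when the detection threshold is chosen after transmission. We assume finite alphabets, strictly positive sensing channels and no input cost. We determine exactly which convex exponent curves one code can attain at a given rate, with and without feedback of the echo. With feedback, at every achievable rate, one code attains half of every exponent pair that any code of that rate attains. Without feedback, the guaranteed fraction of the open-loop region is $1/k$, where $k$ is the number of inputs. Neither constant can be improved in general. With $r$ stages of adaptation, the worst-case fraction of the open-loop region is, up to absolute constants, the reciprocal of the $(r-1)$-fold iterated logarithm of $k$. Finally, when no data are sent and $n$ is large, one adaptive strategy of length $2n$ has a receiver operating characteristic (ROC) curve on or above that of every strategy of length $n$. We find the optimal asymptotic length ratio for each channel.

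## I. Introduction

### A. Motivation

An ISAC transmitter uses one signal both to carry data and to probe a state. Seo and Lim [1] characterized the tradeoff between the data rate and the two error exponents for detecting a fixed binary state. They observed that, once the code is fixed, the detector can move along a whole curve of exponent pairs by changing only its threshold.

This freedom is useful. A vehicle may use one record of echoes to decide both whether to brake and whether to issue a warning, and these decisions call for different thresholds. The error costs may also be unknown when the signal is sent.

However, the region in [1] is a union over input distributions, and the best distribution can change with the threshold. The curve of one code may therefore miss most of the boundary. How much of the region can one code serve, and does it help if the transmitter hears the echoes?

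One might expect feedback to be of little use. When no data are sent, it does not improve any single exponent pair [6]. We show that it can improve what is attained simultaneously by an arbitrarily large factor.

**Table I. Summary of related works**

| Work | Data sent | Feedback | Designed for |
|---|---|---|---|
| [1]–[4] | Yes | No | One exponent pair |
| [5] | Yes | Yes (inner bound) | The minimax exponent |
| [6] | No | Yes | One exponent pair |
| [11] | No | No | The ROC curve of one i.i.d. competitor |
| Secs. III, IV | Yes | None, $r$ stages, or full | All exponent pairs at once |
| Sec. V | No | Yes | The ROC curves of all competitors |

### B. Main contribution

The results hold for finite alphabets, strictly positive sensing channels and unconstrained inputs.

1. Thm. 1 characterizes the convex exponent curves that one code attains at rate $R$. With feedback, the rate restricts only the two endpoints of the curve.
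2. Thm. 2 shows that one feedback code attains half of every pair attainable at its rate, even by feedback codes tuned to that pair. Without feedback, the guaranteed fraction of the region of [1] is $1/k$. Both constants are sharp.
3. Thm. 3 finds the worst-case fraction of the region of [1] for codes with $r$ stages, up to absolute constants. A single report of the echoes reduces the loss from $k$ to order $\log k$.
4. Thm. 4 treats exact error probabilities when no data are sent. It gives the asymptotic number of channel uses that one strategy needs to dominate every ROC curve of length $n$. This number is less than $2n$.

### C. Related works

The open-loop rate-exponent region appears in [1]–[3], and a quantum version appears in [4]. Chang et al. [5] give a closed-loop inner bound for the minimax exponent. Their transmitter learns the state, informs the receiver and selects a codebook; we reuse that step in the Appendix. Hayashi [6] proved that adaptive inputs do not improve the Stein, Chernoff, Hoeffding or Han–Kobayashi exponents of two classical channels. Lemma 2 is a quantitative form of his converse. Adaptivity is known to help when the sample size is random [7]. Here it is fixed.

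For two states, domination of ROC curves is Blackwell's order [8]. The design of experiments for two states goes back to Bradt and Karlin [9]. If one input dominates the others in this order, repeating it dominates every strategy; see, e.g., [10]. Mu et al. [11] found the sample ratio at which one i.i.d. experiment dominates another, in terms of Rényi divergences of all orders. In Thm. 4 both experiments are adaptive, and one must dominate all the others. Only orders in $(0,1)$ then matter. In bandit identification, comparisons with a design tuned to each instance appear in [12], and iterated logarithms in the number of rounds appear in [13], [14].

Our basic probing rule is a form of Blackwell approachability [15], implemented by online gradient ascent [16]. The passage from a regret bound to a martingale bound follows an idea used in [17]. Inequality (13) adapts the classical fact that a quasi-concave function is within a factor two of its least concave majorant [18, Ch. 2].

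### D. Organization and notation

Sec. II defines the problem. Secs. III–V state and prove the results, and Sec. VI concludes.

Logarithms are natural unless a base is shown. The least concave majorant of a function $g$ on $[0,1]$ is $\widehat g$. Inequalities between functions are pointwise. We write $E_0$ and $E_1$ for the false alarm and missed detection exponents.

## II. Problem Statement

The alphabets $\mathcal X,\mathcal Y,\tilde{\mathcal Y}$ are finite, and $k=|\mathcal X|$. An unknown state $s\in\{0,1\}$ is fixed for the whole block. On input $x$, the memoryless channel produces a receiver output $\tilde y$ and an echo $y$ with probability $W_s(\tilde y|x)p_s(y|x)$. Throughout, $p_s(y|x)>0$ for all $s,x,y$, and $p_0\ne p_1$. Put

$$\ell(x,y)=\log\frac{p_1(y|x)}{p_0(y|x)},\qquad \Lambda=\max_{x,y}|\ell(x,y)|,\qquad L_t=\sum_{i\le t}\ell(X_i,Y_i).$$

### A. Statement for Error Exponents

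A *closed-loop* encoder chooses $X_i$ as a function of the message $m$ and the past echoes $Y^{i-1}$. It has *$r$ stages* if the block is divided into $r$ fixed consecutive segments, and each input depends only on $m$ and the echoes of earlier segments. An *open-loop* encoder has one stage. The decoder sees $\tilde Y^n$, and the detector sees $(m,Y^n)$.

A *rate-$R$ code* is a sequence of encoders and decoders whose message sets satisfy $\liminf_n\frac1n\log|\mathcal M_n|\ge R$, and whose average decoding error tends to zero under each state.

**Definition 1.** A code *attains* $(E_0,E_1)\in(0,\infty)^2$ if some sequence of detectors satisfies

$$\max_m P_{\sf FA}(m)\le e^{-nE_0+o(n)},\qquad \max_m P_{\sf MD}(m)\le e^{-nE_1+o(n)}.$$

It attains a set if it attains every pair in the set. The detector may depend on the pair, but the code may not.

### B. Statement for ROC Curves

A *strategy* chooses each input from the past inputs and echoes, possibly using randomness independent of the state. Fixing the message of a code gives a deterministic strategy. For a strategy of length $n$, let $\mathbb P_s$ be the law of $(X^n,Y^n)$ under state $s$. Then $d\mathbb P_1/d\mathbb P_0=e^{L_n}$.

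**Definition 2.** One strategy *dominates* another if every test based on the second is matched, in both error probabilities, by a possibly randomized test based on the first. Equivalently, its ROC curve is nowhere lower.

## III. Tradeoff for a Single Code

For $u\in[0,1]$ and an input distribution $P$, define

$$C_x(u)=-\log\sum_y p_0(y|x)^{1-u}p_1(y|x)^u,\qquad C_P=\sum_xP(x)C_x,\qquad C^*=\max_xC_x. \tag{1}$$

Call a function on $[0,1]$ a *profile* if it is continuous, concave and zero at both endpoints. Each $C_P$ is a profile. The maximum $C^*$ need not be concave, and we write $\widehat C$ for its least concave majorant. For continuous $g$, let

$$\mathcal H(g)=\{(E_0,E_1)\in(0,\infty)^2:\ (1-u)E_0+uE_1\le g(u)\text{ for some }u\in[0,1]\}. \tag{2}$$

A line lies strictly above $g$ exactly when it lies strictly above $\widehat g$, so $\mathcal H(g)=\mathcal H(\widehat g)$. Also $\mathcal H(\theta g)=\theta\mathcal H(g)$ for $\theta>0$. The region under any convex decreasing curve joining the two axes equals $\mathcal H(c)$ for a profile $c$: take $c(u)$ to be the minimum of $(1-u)E_0+uE_1$ on the curve.

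Let $I_s(P)=I(P,W_s)$, $D_s(P)=D(p_s\|p_{1-s}|P)$ and $\bar R=\min_s\max_PI_s(P)$. No code has rate above $\bar R$. For $0\le R\le\bar R$, define

$$\mathcal P_R=\{P:\min_sI_s(P)\ge R\},\qquad A_s(R)=\max\{D_s(P):I_s(P)\ge R\},$$

$$F_R(u)=\max_{P\in\mathcal P_R}C_P(u),\qquad G_R(u)=\min\{C^*(u),\ uA_0(R),\ (1-u)A_1(R)\}. \tag{3}$$

The set $\mathcal P_R$ is compact and convex. We assume that it is nonempty whenever $F_R$ appears. In this notation, [1, Thm. 1] says that the positive pairs attainable one at a time by open-loop codes form $\mathcal H(F_R)$; identity (8) gives the translation. Note that $F_0=G_0=C^*$.

**Theorem 1.** Let $c$ be a profile and $0\le R\le\bar R$.

(a) Some open-loop rate-$R$ code attains $\mathcal H(c)$ if and only if $c\le C_P$ for some $P\in\mathcal P_R$.

(b) Some closed-loop rate-$R$ code attains $\mathcal H(c)$ if and only if $c\le G_R$.

Taking $c=\theta\widehat F_R$ gives the exact fraction of the region of [1] that one code can serve.

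**Corollary 1.** Suppose $F_R\not\equiv0$. The largest $\theta$ for which one rate-$R$ code attains $\theta\mathcal H(F_R)$ is

$$\max_{P\in\mathcal P_R}\inf_{0<u<1}\frac{C_P(u)}{F_R(u)}\quad\text{in open loop},\qquad \inf_{0<u<1}\frac{G_R(u)}{\widehat F_R(u)}\quad\text{in closed loop}.$$

The next theorem gives guarantees that do not depend on the transition probabilities.

**Theorem 2.** Let $0\le R\le\bar R$.

(a) For each $\gamma\in(0,1)$, one closed-loop rate-$R$ code attains $(\gamma E_0,(1-\gamma)E_1)$ for every pair $(E_0,E_1)$ attained by any closed-loop rate-$R$ code. In particular, one code attains half of every such pair.

(b) If $\mathcal P_R\neq\emptyset$, one open-loop rate-$R$ code attains $\frac1k\mathcal H(F_R)$.

(c) Let $\epsilon>0$. There is a channel on which, for all sufficiently small $R$, no closed-loop code attains $(\frac12+\epsilon)\mathcal H(F_R)$. For each $k\ge2$, there is a channel with $k$ inputs on which, for all sufficiently small $R$, no open-loop code attains $(\frac1k+\epsilon)\mathcal H(F_R)$.

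*Remark 1.* At rate zero, the pairs attainable one at a time form $\mathcal H(C^*)$ with or without feedback [6]. One open-loop code attains all of them exactly when a single input maximizes $C_x(u)$ for every $u$. One closed-loop code does so exactly when $C^*$ is concave. By Thm. 2, feedback can improve the simultaneous fraction by a factor approaching $k/2$.

*Remark 2.* Thm. 1(b) concerns convex curves. We do not characterize other sets of pairs, including single pairs under feedback at positive rate. Thm. 2(a) needs only an outer bound on those pairs.

### A. Preliminaries

For a strategy of length $n$ and real $a,b$, define

$$J(a,b)=\min_{\text{tests}}\big(e^aP_{\sf FA}+e^bP_{\sf MD}\big)=\mathbb E_0\min\{e^a,e^{b+L_n}\},\qquad Z(u)=\mathbb E_0e^{uL_n}. \tag{4}$$

The minimizing test compares $L_n$ with $a-b$. For a code, write $J_m$ and $Z_m$ for these quantities given message $m$. The code attains $(E_0,E_1)$ exactly when $\max_mJ_m(nE_0,nE_1)\le e^{o(n)}$.

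The function $J$ is nondecreasing in each argument. It satisfies $J(a+z,b+z)=e^zJ(a,b)$ and $J(a,b)\le e^{\min(a,b)}$. Bounding a minimum by a geometric mean gives

$$J(a,b)\le e^{(1-u)a+ub}Z(u),\qquad u\in[0,1]. \tag{5}$$

Conditioning on one symbol at a time gives

$$Z(u)\ge e^{-nC^*(u)}. \tag{6}$$

Let $p_u(y|x)=p_0(y|x)e^{u\ell(x,y)+C_x(u)}$ be the tilted channel. Fix $x$ and suppress it in the divergences. For every distribution $V$ on $\mathcal Y$ and all $u,v\in[0,1]$, direct calculation gives

$$(1-v)D(V\|p_0)+vD(V\|p_1)=C_x(v)+D(V\|p_v)\ge C_x(v), \tag{7}$$

$$(1-v)D(p_u\|p_0)+vD(p_u\|p_1)=C_x(u)+(v-u)C_x'(u). \tag{8}$$

Suppose a strategy is run with $Y_i$ drawn from $p_{u_i}(\cdot|X_i)$, where $u_i\in[0,1]$ may depend on $X_i$ and the past. Call the resulting law $\mathbb Q$. Since $\log(p_u/p_s)=(u-s)\ell+C_x(u)$,

$$\log\frac{d\mathbb Q}{d\mathbb P_s}=\sum_{i=1}^nD\big(p_{u_i}(\cdot|X_i)\,\|\,p_s(\cdot|X_i)\big)+\xi_s,\qquad \mathbb E_{\mathbb Q}\,\xi_s^2\le n\Lambda^2, \tag{9}$$

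where $\xi_s$ is a sum of martingale differences.

We also use the following coding theorem [19, Thm. 10.2 and Cor. 10.10]. Codes of constant composition $P$ achieve every rate below $\min_sI_s(P)$, with maximal error tending to zero under both states. For a fixed gap in rate, the convergence is uniform in $P$.

**Lemma 1.** For a profile $c$, a code attains $\mathcal H(c)$ if and only if $\max_mZ_m(u)\le e^{-nc(u)+o(n)}$ for every $u\in[0,1]$.

*Proof.* Sufficiency follows from (5). For necessity, fix $\tau\in\mathbb R$ and set

$$e_0=\max_v[c(v)+v\tau],\qquad e_1=e_0-\tau.$$

Both numbers are nonnegative. If both are positive, the maximizing $v$ shows that $(e_0,e_1)\in\mathcal H(c)$. Otherwise $J_m(ne_0,ne_1)\le1$. In either case $\max_mJ_m(ne_0,ne_1)\le e^{o(n)}$.

On the event $|L_n-n\tau|\le n\delta$, we have

$$e^{uL_n+nc(u)}\le e^{ne_0+n\delta}\le e^{2n\delta}\min\{e^{ne_0},e^{ne_1+L_n}\}.$$

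Since $|L_n|\le n\Lambda$, a finite set of values of $\tau$, independent of $n$, covers all outcomes. Hence $\max_mZ_m(u)\le e^{-nc(u)+2n\delta+o(n)}$ for every $\delta>0$. ∎

**Lemma 2** (after [6]). Every strategy of length $n$ satisfies

$$\log J(a,b)\ge\min_{u\in[0,1]}\big[(1-u)a+ub-nC^*(u)\big]-2\Lambda\sqrt n.$$

*Proof.* Call the minimum $g$. For each $x$, let $u(x)$ minimize the convex function $(1-u)a+ub-nC_x(u)$ on $[0,1]$. By first-order optimality, its tangent at $u(x)$ is at least $g$ throughout $[0,1]$. Evaluating the tangent at the endpoints and using (8) gives

$$nD(p_{u(x)}\|p_0)\le a-g,\qquad nD(p_{u(x)}\|p_1)\le b-g.$$

Apply (9) with $u_i=u(X_i)$. Then

$$J(a,b)=\mathbb E_{\mathbb Q}\min\Big\{e^a\frac{d\mathbb P_0}{d\mathbb Q},\,e^b\frac{d\mathbb P_1}{d\mathbb Q}\Big\}\ge\mathbb E_{\mathbb Q}\,e^{g-|\xi_0|-|\xi_1|}.$$

Jensen's inequality finishes the proof. ∎

### B. Achievability Proof for Thm. 1

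For (a), use constant composition codes with compositions $P_n\to P$ and rates tending to $R$. Then $Z_m(u)=e^{-nC_{P_n}(u)}$, and Lemma 1 applies.

For (b), we first construct a strategy that sends no data.

**Lemma 3.** If a profile satisfies $c\le C^*$, then for every $n$ some deterministic strategy has

$$Z(u)\le e^{-nc(u)+\Lambda\sqrt n}\qquad\text{for all }u\in[0,1].$$

*Proof.* Since $0\le c\le C^*\le\Lambda\min\{u,1-u\}$, the profile has a supergradient $c'(u)\in[-\Lambda,\Lambda]$ at every point. Set $u_1=1/2$ and $\eta=1/(4\Lambda\sqrt n)$.

At time $i$, send an input maximizing $C_x(u_i)$. After observing the echo, put $g_i=\ell(X_i,Y_i)+c'(u_i)$, and let $u_{i+1}$ be the projection of $u_i+\eta g_i$ onto $[0,1]$. For every $u\in[0,1]$,

$$(u_{i+1}-u)^2\le(u_i-u)^2-2\eta g_i(u-u_i)+4\eta^2\Lambda^2.$$

Summing gives $\sum_ig_i(u-u_i)\le\frac1{8\eta}+2\eta\Lambda^2n=\Lambda\sqrt n$. By concavity of $c$, on every sample path,

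$$uL_n+nc(u)\le\sum_{i=1}^n\big[u_i\ell(X_i,Y_i)+c(u_i)\big]+\Lambda\sqrt n.$$

Under $\mathbb P_0$ and given the past, the exponential of the $i$th summand has mean $e^{c(u_i)-C^*(u_i)}\le1$. Exponentiating and taking expectations proves the claim. ∎

To send data, the transmitter follows a data code while evidence for either state accumulates fast enough. If the evidence falls behind, it abandons the message and only probes. This will rarely happen, so decoding stays reliable.

Formally, fix $a_0,a_1\in[0,\Lambda]$ and any initial strategy. Let $T$ be the first $t\le n$ at which

$$-a_0t+n^{3/4}<L_t<a_1t-n^{3/4}, \tag{10}$$

and let $T=n$ if there is none. Then $T\ge1$, and (10) fails at time $T-1$. With $\Delta=n^{3/4}+2\Lambda$, it follows that

$$L_T\le-a_0T+\Delta\qquad\text{or}\qquad L_T\ge a_1T-\Delta. \tag{11}$$

Also $\mathbb E_0e^{L_T}=1$, because $T$ is a bounded stopping time.

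**Lemma 4.** Let $c\le\min\{C^*,ua_0,(1-u)a_1\}$ be a profile. Follow any initial strategy through time $T$, and use Lemma 3 for the remaining $n-T$ symbols. The combined strategy satisfies

$$Z(u)\le2e^{-nc(u)+\Delta+\Lambda\sqrt n}\qquad\text{for all }u\in[0,1].$$

*Proof.* Conditioning at time $T$ gives

$$Z(u)\le e^{-nc(u)+\Lambda\sqrt n}\,\mathbb E_0e^{uL_T+Tc(u)}.$$

In the first case of (11), $uL_T+Tc(u)\le\Delta$. In the second,

$$uL_T+Tc(u)\le L_T-(1-u)(L_T-a_1T)\le L_T+\Delta.$$

The expectation is therefore at most $e^\Delta(1+\mathbb E_0e^{L_T})=2e^\Delta$. ∎

**Lemma 5.** For $0\le R\le\bar R$ and $a_s=A_s(R)$, there is a closed-loop rate-$R$ code for which, with a uniform message, the probability of $T<n$ tends to zero under each state.

The proof is in the Appendix. Apply Lemma 4 to each message of this code. The decoding error increases by at most the probability of $T<n$. Lemma 1 then shows that the modified code attains $\mathcal H(c)$. ∎

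### C. Converse Proof for Thm. 1

Let $\bar P_s$ be the input distribution under state $s$, averaged over time and the uniform message $M$. Given $X_i$ and $s$, the output $\tilde Y_i$ is independent of $(M,\tilde Y^{i-1})$. Thus, under state $s$,

$$I(M;\tilde Y^n)\le\sum_iI(X_i;\tilde Y_i)\le nI_s(\bar P_s).$$

Fano's inequality gives $\liminf_nI_s(\bar P_s)\ge R$.

For (a), $\bar P_0=\bar P_1$, and any limit point $P$ of this sequence lies in $\mathcal P_R$. The average of $-\frac1n\log Z_m(u)$ over messages is $C_{\bar P_0}(u)$. Lemma 1 gives $c\le C_P$.

For (b), Lemma 1 and (6) give $c\le C^*$. By compactness, $\limsup_nD_s(\bar P_s)\le A_s(R)$. The average of $D(\mathbb P_s\|\mathbb P_{1-s})$ over messages is $nD_s(\bar P_s)$. So for each $s$, some message satisfies

$$D(\mathbb P_s\|\mathbb P_{1-s})\le nA_s(R)+o(n). \tag{12}$$

Apply Jensen's inequality to $Z(u)=\mathbb E_0e^{uL_n}=\mathbb E_1e^{-(1-u)L_n}$. It gives

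$$-\log Z(u)\le\min\{uD(\mathbb P_0\|\mathbb P_1),\ (1-u)D(\mathbb P_1\|\mathbb P_0)\}.$$

Together with (12) and Lemma 1, this yields $c(u)\le uA_0(R)$ and $c(u)\le(1-u)A_1(R)$. ∎

### D. Proof of Thm. 2(a) and (b)

The constant $1/2$ comes from the following inequality. Fix $u\in(0,1)$. Since each $C_x$ is a profile,

$$C^*(v)\le C^*(u)\max\Big\{\frac{1-v}{1-u},\frac vu\Big\}.$$

Replacing the maximum by the sum makes the inequality strict on all of $[0,1]$, because $C^*(u)>0$ and $C^*(0)=C^*(1)=0$. The sum is affine in $v$, so

$$\widehat C(v)<C^*(u)\Big[\frac{1-v}{1-u}+\frac vu\Big],\qquad v\in[0,1]. \tag{13}$$

**Lemma 6.** Let $N\ge0$ be an integer, and let $\alpha,\beta$ be real with $\alpha+\beta\le N$. One deterministic strategy of length $N$ satisfies

$$J(\alpha E_0,\beta E_1)\le e^{\Lambda\sqrt N}\qquad\text{for all }(E_0,E_1)\in\mathcal H(C^*).$$

*Proof.* If $\alpha\le0$ or $\beta\le0$, every strategy has $J\le1$. Otherwise define

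$$w(u)=\frac{(1-u)\alpha+u\beta}{N},\qquad v(u)=\frac{u\beta}{Nw(u)},\qquad c(u)=w(u)\widehat C(v(u)).$$

The function $c$ is the perspective of $\widehat C$ composed with an affine map, so it is a profile. By (13), $c\le\frac{\alpha+\beta}{N}C^*\le C^*$. Use the strategy of Lemma 3.

The map $u\mapsto v(u)$ is a bijection of $[0,1]$. Given $(E_0,E_1)\in\mathcal H(C^*)$, we can therefore choose $u$ so that $v=v(u)$ satisfies $(1-v)E_0+vE_1\le\widehat C(v)$. Multiplying by $Nw(u)$ gives $(1-u)\alpha E_0+u\beta E_1\le Nc(u)$. Now apply (5). ∎

*Proof of (a).* Suppose some closed-loop rate-$R$ code attains $(E_0,E_1)$. Lemma 2 gives $(E_0,E_1)\in\mathcal H(C^*)$. Data processing gives

$$D(\mathbb P_0\|\mathbb P_1)\ge(1-P_{\sf FA})\log(1/P_{\sf MD})-\log2,$$

so (12) implies $E_1\le A_0(R)$. Symmetrically, $E_0\le A_1(R)$.

We now construct one code for all such pairs. Follow the code of Lemma 5 through time $T$. Continue with Lemma 6, taking $N=n-T$ and

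$$(\alpha,\beta)=\begin{cases}(\gamma n,\ (1-\gamma)n-T)&\text{in the first case of (11)},\\(\gamma n-T,\ (1-\gamma)n)&\text{otherwise.}\end{cases}$$

This is a rate-$R$ code, and it does not depend on $(E_0,E_1)$. Let $J'$ refer to the continuation. For every message,

$$J_m(\gamma nE_0,(1-\gamma)nE_1)=\mathbb E_0\,J'\big(\gamma nE_0,\ (1-\gamma)nE_1+L_T\big).$$

In the first case, $L_T\le-TE_1+\Delta$, so the integrand is at most $e^\Delta J'(\alpha E_0,\beta E_1)$. In the second case, $L_T\ge TE_0-\Delta$, so the integrand equals

$$e^{L_T}J'\big(\gamma nE_0-L_T,\ (1-\gamma)nE_1\big)\le e^{L_T+\Delta}J'(\alpha E_0,\beta E_1).$$

The expectation is at most $2e^{\Delta+\Lambda\sqrt n}=e^{o(n)}$. ∎

*Proof of (b).* For each $x$, choose a member of $\mathcal P_R$ that gives $x$ the largest possible mass. Let $P^\circ\in\mathcal P_R$ be the average of these $k$ distributions. Then $P^\circ(x)\ge P(x)/k$ for all $x$ and all $P\in\mathcal P_R$. Hence

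$$C_{P^\circ}\ge F_R/k, \tag{14}$$

and Thm. 1(a) applies. ∎

### E. Examples and Proof of Thm. 2(c)

**Binary multiplicative channel.** Consider the example of [1], with $\tilde Y=X\oplus\tilde Z$ and $Y=sX\oplus Z$, where $\tilde Z\sim\mathrm{Bern}(0.1)$ and $Z\sim\mathrm{Bern}(0.2)$. At capacity the input must be uniform, so $A_0=A_1=0.3\log4\approx0.416$.

Here $C^*$ is concave, and $C^*(1/2)=\log1.25>A_0/2$. Hence $G_R(u)=A_0\min\{u,1-u\}$. One capacity-achieving closed-loop code attains the whole triangle $E_0+E_1\le0.3\log4$. Its equal-error exponent is about $0.208$, against $0.112$ in open loop.

In the next two examples the communication channel is noiseless. Mixing a point mass with the uniform distribution shows that $F_R\ge(1-R/\log k)C^*$. It therefore suffices to prove Thm. 2(c) at $R=0$, with a smaller $\epsilon$.

**Mirror channel.** Let $\mathcal X=\{1,2\}$ and $\mathcal Y=\{0,1\}$, with

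$$p_0(1|1)=p_1(1|2)=\tfrac12,\qquad p_1(1|1)=p_0(1|2)=\delta.$$

Then $C_2(u)=C_1(1-u)$, and $C_1(u)\to(1-u)\log2$ as $\delta\to0$ for each $u>0$. Thus $C^*(1/2)\to\frac12\log2$. On the other hand, $\widehat C(1/2)\ge\frac12[C_1(u)+C_2(1-u)]=C_1(u)$ for every $u$, so $\liminf_{\delta\to0}\widehat C(1/2)\ge\log2$. Cor. 1 gives the closed-loop claim.

**Ladder channel.** Let $\mathcal X=\{1,\dots,k\}$, $\mathcal Y=\{0,1\}$ and $\rho\ge2$. Put $h_j=\rho^{-j}$, $v_j=h_j^2$, and

$$p_0(1|j)=h_j,\qquad p_1(1|j)=h_je^{-1/v_j}.$$

As $j$ grows, the echo $1$ becomes rarer and more conclusive. In the sum defining $C_j(u)$, the term $y=1$ equals $h_je^{-u/v_j}$. The term $y=0$ lies between $1-h_j$ and $1-(1-u)h_j$. Since $h_j\le1/2$,

$$h_j(1-u-e^{-u/v_j})\le C_j(u)\le2h_j\min\{1,u/v_j\}.$$

Using $v_j\le1/4$, we obtain

$$C^*(v_j)\ge h_j/3,\qquad C_i(v_j)\le2h_j\rho^{-|i-j|}. \tag{15}$$

Every $P$ has a letter $j$ with $P(j)\le1/k$. For that letter,

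$$C_P(v_j)\le\Big(\frac1k+\frac6\rho\Big)C^*(v_j). \tag{16}$$

Taking $\rho$ large in Cor. 1 gives the open-loop claim. ∎

## IV. Tradeoff for Few Feedback Stages

The closed-loop codes above react to every echo. We now ask how often the transmitter needs to listen. Define the truncated iterated logarithms

$$k_1=k,\qquad k_{t+1}=\max\{1,\log_2k_t\}.$$

**Theorem 3.** Let $r\ge1$.

(a) For every channel with $k$ inputs and every $R$ with $\mathcal P_R\ne\emptyset$, some $r$-stage rate-$R$ code attains $\frac1{128k_r}\mathcal H(F_R)$.

(b) On the ladder channel with $\rho=2$, no $r$-stage code attains $\theta\mathcal H(F_0)$ with $\theta>96/k_r$.

Thus $\log^*k+O(1)$ stages secure a constant fraction, where $\log^*k$ is the number of logarithms needed to reduce $k$ to at most $1$. In the worst case, any fixed positive fraction requires $\log^*k-O(1)$ stages.

### A. Achievability Proof

The echoes seen so far will define a line $\varphi$. The next lemma says that the points where this line falls below $F_R$ can be served by a few input distributions. Write $F=F_R$.

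**Lemma 7.** Let $\varphi(u)=(1-u)d_0+ud_1$ with $d_0,d_1\ge0$. Suppose $\varphi\ge F/\mu$ with $\mu\ge1$, and put $K=\lceil\log_2(2\mu)\rceil$. Some $P\in\mathcal P_R$ satisfies $C_P(u)\ge F(u)/(4K)$ wherever $\varphi(u)<F(u)$.

*Proof.* All such $u$ lie in $(0,1)$. First consider those with $(1-u)d_0\ge ud_1$. For them, $(1-u)d_0\le\varphi(u)\le2(1-u)d_0$, so

$$g(u):=\frac{F(u)}{1-u}\in(d_0,\,2\mu d_0].$$

For each $i\in\{0,\dots,K-1\}$, let $z_i$ be the smallest point of $[0,1)$ with $g(z_i)\ge2^id_0$, if there is one. Let $P_i\in\mathcal P_R$ attain $F(z_i)$.

Given $u$, choose $i$ with $2^id_0<g(u)\le2^{i+1}d_0$. Then $z_i\le u$. Since $C_{P_i}(u)/(1-u)$ is nondecreasing,

$$\frac{C_{P_i}(u)}{1-u}\ge g(z_i)\ge\frac{g(u)}2.$$

So $C_{P_i}(u)\ge F(u)/2$. The points with $(1-u)d_0<ud_1$ are handled symmetrically. Let $P$ be the average of the at most $2K$ distributions obtained, or any member of $\mathcal P_R$ if there are none. ∎

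Put $\omega_t=2^{t-r-1}$ for $1\le t\le r$, so that $\sum_t\omega_t<1$. Split the message into $r$ parts. Stage $t$ sends its part with a constant composition code of length $\lfloor\omega_tn\rfloor$ and rate $R-o(1)$. The composition is within $O(1/n)$ of a distribution $P_t\in\mathcal P_R$ chosen below.

If $R>0$, a coded header of $\lceil\sqrt n\rceil$ symbols tells the receiver the composition, which takes $O(\log n)$ bits. The remaining symbols are padding. The coding theorem in Sec. III-A shows that this is a rate-$R$ code.

Let $V_t$ be the conditional type of the echoes of the $t$th codeword, defined arbitrarily on unused letters. Set

$$d_{s,t}=\sum_{j\le t}\omega_jD(V_j\|p_s|P_j),\qquad \varphi_t(u)=(1-u)d_{0,t}+ud_{1,t}.$$

By (7), $\varphi_t\ge\varphi_{t-1}+\omega_tC_{P_t}$. Take $P_1=P^\circ$ from (14), and obtain $P_{t+1}$ by applying Lemma 7 to $\varphi_t$. For every echo sequence we then have $\varphi_t\ge F/\mu_t$, where

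$$\mu_1=2^rk,\qquad \mu_{t+1}=2^{r-t+2}\lceil\log_2(2\mu_t)\rceil.$$

We claim that $\mu_t\le128\cdot4^{r-t}k_t$. This holds for $t=1$. If it holds for $t$ and $i=r-t\ge1$, then

$$\mu_{t+1}\le2^{i+2}(10+2i)k_{t+1}\le128\cdot4^{i-1}k_{t+1}.$$

Hence $\varphi_r\ge F/(128k_r)$.

For each message, $(V_1,\dots,V_r)$ takes polynomially many values. By the conditional type bound, each value has probability at most $e^{-nd_{s,r}+O(1)}$ under state $s$. Rounding costs only $O(1)$ because all divergences are bounded. The best test based on these types therefore gives, for every $u$,

$$J_m(nE_0,nE_1)\le n^{O(1)}\exp\Big\{n\Big[(1-u)E_0+uE_1-\frac{F(u)}{128k_r}\Big]\Big\}.$$

This proves (a). ∎

### B. Converse Proof

Define $\nu_1=k$ and $\nu_{t+1}=\max\{1,\lceil\frac12\log_2\nu_t\rceil\}$. Then

$$\nu_{t+1}\le2^{\nu_{t+1}-1}\le\sqrt{\nu_t}.$$

Induction also gives $\nu_t\ge k_t/4$. Indeed, the step is immediate if $k_{t+1}\le4$, and otherwise $\nu_{t+1}\ge(k_{t+1}-2)/2\ge k_{t+1}/4$.

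Fix a message. We construct a tilted law $\mathbb Q$ together with nested intervals $S_t$ of $\nu_t$ letters, starting from $S_1=\{1,\dots,k\}$.

At the start of stage $t$, its $n_t$ inputs are determined. Let $\Psi_t$ be the sum of $C_x$ over these inputs. By (15), $\sum_j\Psi_t(v_j)/h_j\le6n_t$. Hence some $j_t\in S_t$ satisfies

$$\Psi_t(v_{j_t})/h_{j_t}\le6n_t/\nu_t.$$

Under $\mathbb Q$, draw the echoes of this stage from the tilted channel with parameter $v_{j_t}$. Let $S_{t+1}\subseteq S_t$ be an interval of $\nu_{t+1}$ letters containing $j_t$.

Let $\psi_t$ be the tangent to $\Psi_t$ at $v_{j_t}$. It is affine and nonnegative on $[0,1]$, so

$$\psi_t(v_i)\le\psi_t(v_{j_t})\max\Big\{\frac{v_i}{v_{j_t}},\frac{1-v_i}{1-v_{j_t}}\Big\}.$$

Since $h_i=2^{-i}$ and $v_i=4^{-i}$, for $t<r$ and $i\in S_{t+1}$ this gives

$$\frac{\psi_t(v_i)}{h_i}\le\frac43\,2^{|i-j_t|}\,\frac{6n_t}{\nu_t}\le\frac{8n_t}{\sqrt{\nu_t}}\le\frac{8n_t}{\nu_r}.$$

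The last bound also holds for $t=r$ and $i=j_r$, by the choice of $j_r$. The letter $j_r$ lies in every $S_t$. Using (15), on every sample path,

$$\sum_{t=1}^r\psi_t(v_{j_r})\le\frac{8nh_{j_r}}{\nu_r}\le\frac{96n}{k_r}C^*(v_{j_r}).$$

By (8) and (9),

$$Z(v)=\mathbb E_{\mathbb Q}\exp\Big\{-\sum_t\psi_t(v)-(1-v)\xi_0-v\xi_1\Big\}.$$

Some letter $j$ has $\mathbb Q(j_r=j)\ge1/k$. Also $|\xi_0|,|\xi_1|\le n^{3/4}$ with probability $1-o(1)$. For that letter,

$$Z(v_j)\ge\exp\{-96nC^*(v_j)/k_r-o(n)\}.$$

One letter serves for infinitely many $n$. Lemma 1 with $c=\theta\widehat C$ now gives $\theta\le96/k_r$. ∎

## V. Tradeoff for Entire ROC Curves

Error exponents do not describe the whole ROC curve. For example, at extremely small false alarm probabilities the detection probability is itself exponentially small. When no data are sent, the factor two extends to the entire curve. Define

$$\lambda^*=\sup_{0<u<1}\frac{\widehat C(u)}{C^*(u)}.$$

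**Theorem 4.**

(a) $1\le\lambda^*<2$.

(b) If a strategy of length $N$ dominates all $k$ constant-input strategies of length $n$, then $N\ge\lambda^*n$.

(c) For every $\lambda>\lambda^*$ and all sufficiently large $n$, one randomized strategy of length $\lfloor\lambda n\rfloor$ dominates every strategy of length $n$. In particular, length $2n$ suffices.

*Remark 3.* The mirror channel shows that no constant below $2$ works for all channels. Without feedback, no constant works at all. A nonadaptive strategy with mean composition $P$ has $Z\ge e^{-NC_P}$ by Jensen's inequality. On the ladder channel, the proof of (b) and (16) then require $N\ge n/(1/k+6/\rho)$.

### A. Proof of Thm. 4

The error pairs of randomized tests form a compact convex set, whose lower boundary is determined by $J$. So one strategy dominates another exactly when its function $J$ is nowhere larger. Write $D_s^*=A_s(0)>0$.

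*Part (a).* As $u\to0$, we have $C^*(u)/u\to D_0^*$, while $C^*(u)\le\widehat C(u)\le uD_0^*$. Thus $\widehat C/C^*\to1$ at $0$, and likewise at $1$. The ratio is continuous on $(0,1)$, and it is less than $2$ there by (13) with $v=u$. Its supremum is therefore less than $2$.

*Converse (b).* For $z>0$ and $u\in(0,1)$,

$$z^u=u(1-u)\int_0^\infty\min\{t,z\}\,t^{u-2}\,dt.$$

So $Z(u)$ is a positive integral of the values $J(\log t,0)$. Domination then gives $Z\le e^{-nC_x}$ for every $x$. The function $-\log Z$ is concave by Hölder's inequality. With (6), this yields $n\widehat C\le-\log Z\le NC^*$.

*Achievability (c).* Let $N=\lfloor\lambda n\rfloor$, and fix $\epsilon>0$ with $(1+\epsilon)\lambda^*<\lambda$. For large $n$, we have $N\ge N/\lambda^*\ge(1+\epsilon)n$.

The initial strategy picks $\sigma\in\{0,1\}$ and an $n$-type $P$ uniformly at random. It sends $n$ i.i.d. inputs from $P$, and then repeats a letter attaining $D_\sigma^*$. Apply Lemma 4 to this strategy with length $N$, $a_s=D_s^*$ and $c=\widehat C/\lambda^*$. Uniformly in $u$,

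$$Z(u)\le e^{-(1+\epsilon)nC^*(u)+o(n)}. \tag{17}$$

Let $J'$ and $\mathbb P_1'$ refer to an arbitrary competitor of length $n$. By homogeneity of $J$ and the symmetry of the construction, it suffices to prove $J(n\tau,0)\le J'(n\tau,0)$ for all $\tau\ge0$. Put $\tau_1=(1+\epsilon/2)D_1^*$.

*Case 1: $0\le\tau\le\tau_1$.* Define

$$f_\epsilon(\tau)=\max_u\big[(1+\epsilon)C^*(u)-(1-u)\tau\big].$$

By (5) and (17), $J(n\tau,0)\le e^{-nf_\epsilon(\tau)+o(n)}$. By Lemma 2, $J'(n\tau,0)\ge e^{-nf_0(\tau)-2\Lambda\sqrt n}$.

If $f_0(\tau)>0$, its maximizer has $C^*(u)>0$, so $f_\epsilon(\tau)>f_0(\tau)$. Otherwise $f_0(\tau)=0$, and $f_\epsilon(\tau)>0$ because $C^*(u)/(1-u)\to D_1^*$ as $u\to1$. The continuous function $f_\epsilon-f_0$ thus has a positive minimum on $[0,\tau_1]$. The inequality follows for large $n$, uniformly in $\tau$ and the competitor.

*Case 2: $\tau>\tau_1$.* For any strategy with final log-likelihood ratio $L$, we have $1-J(n\tau,0)=\mathbb E_1(1-e^{n\tau-L})^+$. It is therefore enough to show

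$$\mathbb P_1(L_N\ge n\tau+1)\ge2\,\mathbb P_1'(L_n>n\tau). \tag{18}$$

The right side is zero unless some joint $n$-type gives $\ell$ a mean above $\tau$. Assume there is one, so that $\tau<\Lambda$. Among these types, let $P\times V$ minimize $d=D(V\|p_1|P)$.

Under any strategy and state $1$, a joint type $P\times V$ has probability at most $e^{-nD(V\|p_1|P)}$. This follows by comparison with the same strategy run on the channel $V$. Hence

$$\mathbb P_1'(L_n>n\tau)\le(n+1)^{k|\mathcal Y|}e^{-nd}. \tag{19}$$

Pinsker's inequality gives $\Lambda\sqrt{2d}\ge\tau-D_1^*\ge\epsilon D_1^*/2$. So $d$ is bounded below by a positive constant.

Fix $\eta\in(0,1)$ with $(1-\eta)\tau_1\ge D_1^*$ and $\eta\Lambda\le\epsilon D_1^*/2$. Put $V'=(1-\eta)V+\eta p_1$. Convexity gives $D(V'\|p_1|P)\le(1-\eta)d$, and $\log(V'/p_1)$ is uniformly bounded.

Condition on the initial strategy choosing $(\sigma,P)=(1,P)$, an event of probability at least $\frac12(n+1)^{-k}$. Consider its run without the switch at time $T$. Let $\mathbb Q$ be the law of this run when the first $n$ echoes come from $V'$ and the rest from $p_1$.

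Under $\mathbb Q$, the increments of $L_t$ are independent. The first $n$ have mean at least $(1-\eta)\tau\ge D_1^*$, and the others have mean $D_1^*$. By the inequalities of Kolmogorov and Chebyshev, with $\mathbb Q$-probability $1-o(1)$,

$$\max_{t\le N}|L_t-\mathbb E_{\mathbb Q}L_t|\le N^{3/4},\qquad \sum_{i\le n}\log\frac{V'(Y_i|X_i)}{p_1(Y_i|X_i)}\le n(1-\eta)d+N^{3/4}.$$

On this event, (10) with block length $N$ never holds, so the switch does not occur. Moreover,

$$L_N\ge n(1-\eta)\tau+\epsilon nD_1^*-N^{3/4}\ge n\tau+1$$

for large $n$. Changing measure back and removing the conditioning gives

$$\mathbb P_1(L_N\ge n\tau+1)\ge e^{-n(1-\eta)d-o(n)}.$$

All error terms are uniform in $\tau$, $P$ and $V$. Since $\eta d$ is bounded away from zero, comparison with (19) proves (18). ∎

## VI. Conclusion

Fixing the code before the detection threshold can cost an open-loop system a factor approaching the number of inputs. With echo feedback the cost is at most two, at every achievable rate. With $r$ stages, the worst-case cost relative to the open-loop region is an iterated logarithm. Without data, the factor two also holds for entire ROC curves at large block lengths.

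We have not characterized the nonconvex sets of exponent pairs that one closed-loop code can attain. The proofs also rely on having two states and no input cost. Extending them to power-constrained Gaussian channels would require a probing rule that respects a budget.

## Appendix: Proof of Lemma 5

The code learns the state and announces it, as in [5]. Let $b=\lceil\sqrt n\rceil$.

First send each input letter $b$ times, and set $\tilde s=\mathbf 1\{L_{kb}\ge0\}$. Since $p_0\ne p_1$, the law of large numbers gives $\tilde s=s$ with probability tending to one.

Next send each letter $b$ times again. Use the same order if $\tilde s=0$, and shift the order cyclically by one letter if $\tilde s=1$. The receiver computes the largest total variation distance between the empirical output distributions of corresponding runs. This distance tends to zero for the unshifted order. If $R>0$, neither $W_s$ has all rows equal, so for the shifted order it tends to a positive constant under each state. A fixed threshold therefore recovers $\tilde s$ with probability tending to one. If $R=0$, use a single message, so that nothing needs decoding.

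Let $P^{(s)}$ attain $A_s(R)$. For each $s$, draw a codebook of $\lceil e^{nR-n^{3/4}}\rceil$ words of length $n-2kb$, with i.i.d. symbols from $P^{(s)}$. Send the message using codebook $\tilde s$. Since $(n-2kb)I_s(P^{(s)})\ge nR-O(\sqrt n)$, threshold decoding and Chebyshev's inequality give vanishing expected decoding error under each state.

Average over the codebooks and condition on $\tilde s=s$. After the preamble, the increments of $L_t$ are i.i.d., with mean $-A_0(R)$ if $s=0$ and $A_1(R)$ if $s=1$. By Kolmogorov's inequality, their partial sums all stay within $\frac12n^{3/4}$ of their means, except with probability $O(n^{-1/2})$. The preamble contributes $O(\sqrt n)$. Thus, with probability tending to one, (10) never holds.

The expected sum of the two decoding error probabilities and the two probabilities of $T<n$ tends to zero. For each $n$, fix codebooks for which this sum is at most its expectation. ∎
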